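# Sharp Truncation Bounds for $\mathcal H_2$ Optimal Reduced Models of Bilinear Quadratic Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated $\mathcal H_2$ model reduction measures the error of a reduced bilinear quadratic output (BQO) system only up to Volterra order $K$. We determine how much of the error this can miss, for mean-square stable systems and reduced models that satisfy the untruncated first-order optimality conditions. If the Volterra series of the full system ends at order $d\ge2$, the true error is at most $\sqrt d$ times the truncated error for $K\ge 2d-1$. For $K\le 2d-2$, no such bound holds, even for global minimizers. In general, the missed part is at most an absolute constant times the power mean, with exponent $2/3$, of the first $K$ truncation errors of the full system. For geometrically convergent series this gives the uniform rate $K^{-3/2}$. Examples that depend on $K$ attain this rate at strict local minimizers of every reduced order. Global minimizers do not inherit geometric convergence uniformly either: their worst-case truncation error is at least $\exp(-cK^{1/3})$, and the exponent $1/3$ is exact for reduced order one.

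## 1. Introduction

We consider bilinear quadratic output (BQO) systems with state equation and outputs

$$\dot x=Ax+\sum_{k=1}^mN_kxu_k+Bu,\quad x(0)=0,\qquad y_j=(Cx)_j+x^TM_jx,\quad j=1,\dots,p, \tag{1}$$

where $A,N_k,M_j\in\mathbb R^{n\times n}$, $M_j=M_j^T$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. We abbreviate (1) by $\mathcal S$. Bilinear systems ($M_j=0$) and linear quadratic output systems ($N_k=0$) are special cases. A reduced model $\widehat{\mathcal S}$ has the same form, with matrices $\widehat A,\widehat N_k,\widehat B,\widehat C,\widehat M_j$ and order $r<n$.

First-order conditions for minimizing the $\mathcal H_2$ norm of the error $\mathcal S_e=\mathcal S-\widehat{\mathcal S}$ are known for linear systems [4], bilinear systems [5, 6], linear quadratic output systems [7], and BQO systems [2]. In the bilinear and BQO cases they involve generalized Sylvester equations. To avoid these, Flagg and Gugercin [3] replace a bilinear system by the polynomial system $\mathcal S^K$ obtained by cutting off the Volterra series at order $K$. Faßbender, Gugercin, and Peters [1] develop this approach for BQO systems. They start from

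$$\|\mathcal S-\widehat{\mathcal S}\|\le\|\mathcal S-\mathcal S^K\|+\|\mathcal S^K-\widehat{\mathcal S}^K\|+\|\widehat{\mathcal S}-\widehat{\mathcal S}^K\| \tag{2}$$

and treat the middle term as the dominant one. Both papers address consistency as $K\to\infty$, without a rate.

The first term in (2) depends only on the data, but the last depends on the unknown reduced model. For one fixed stable model it decays geometrically, at a rate that is not known in advance. We ask what optimality of $\widehat{\mathcal S}$ implies about it. We write

$$\tau_K(\mathcal S):=\|\mathcal S-\mathcal S^K\|,\qquad\text{so that}\qquad \tau_K(\mathcal S_e)^2=\|\mathcal S-\widehat{\mathcal S}\|^2-\|\mathcal S^K-\widehat{\mathcal S}^K\|^2 .$$

Thus $\tau_K(\mathcal S_e)$ is the part of the error that truncation misses. It differs from the last term in (2) by at most the first term. All systems below are mean-square stable, and *stationary* means that the untruncated first-order conditions hold.

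Our contributions are as follows:

- If $\mathcal S=\mathcal S^d$ with $d\ge2$, the truncated error of every stationary model controls its true error once $K\ge2d-1$ (Theorem 4.3). This fails for $K\le2d-2$, even for global minimizers (Theorem 5.3).
- For every stationary model, regardless of $n,r,m,p$, we prove (Theorem 4.4)
$$\tau_K(\mathcal S_e)^{2/3}\le\frac{100}{K}\sum_{j=1}^K\min\{\tau_j(\mathcal S),\|\mathcal S_e\|\}^{2/3}.$$
- For finite and for geometrically convergent Volterra series, the resulting $K^{-3/2}$ bounds are attained up to absolute constants by strict local minimizers of every order $r$ (Theorem 5.2). The examples depend on $K$.
- Among systems with a given geometric rate, global minimizers can have $\tau_K(\widehat{\mathcal S})\ge\exp(-cK^{1/3})$. For $r=1$ we prove a matching upper bound (Theorem 5.4).

Our starting point is a Hankel operator form of the optimality conditions. Its scalar linear ancestor is the classical fact that the error at a stationary point contains the square of a Blaschke product as a factor [8, 9]. Hankel operators for bilinear systems and for series in several letters appear in [12, 13], and we use the wandering subspaces of [11]. Whether a best approximant inherits regularity is a classical question in the uniform norm [10]. We know of no earlier bound of the present type for $\mathcal H_2$ optimal bilinear or BQO models.

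Section 2 collects notation and two auxiliary propositions. Section 3 recalls the $\mathcal H_2$ theory of BQO systems. We prove the bounds for stationary models in Section 4. Section 5 contains the examples, including one for the algorithm of [1].

## 2. Preliminaries

All Hilbert spaces are real. We write $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$, and $\mathbf e_k$ for the $k$th unit vector. Elements of $\mathcal Y\otimes\mathcal V$ are identified with Hilbert–Schmidt operators $\mathcal V\to\mathcal Y$.

The first proposition is a consequence of Kato's mixed Schwarz inequality [14].

**Proposition 2.1.** *Let $U,V$ be bounded and $F,Z$ be Hilbert–Schmidt operators of compatible sizes. Then*
$$\langle Z,UFV\rangle^2\le\|F\|_F\,\|UFV\|_F\,\|U^*Z\|_F\,\|ZV^*\|_F .$$

*Proof.* Let $T$ be the map $F\mapsto UFV$. The polar decomposition of $T$ gives $\langle Z,TF\rangle^2\le\langle|T|F,F\rangle\langle|T^*|Z,Z\rangle$. The first factor is at most $\|TF\|_F\|F\|_F$. Since $|T^*|Z=|U^*|Z|V|$, the second equals $\langle|U^*|Z,Z|V|\rangle\le\|U^*Z\|_F\|ZV^*\|_F$. ∎

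For $0<\zeta<1$, set $[k]:=(1-\zeta^k)/(1-\zeta)$.

**Proposition 2.2.** *For $k,l,q\ge1$ we have $[k+l]=[k]+\zeta^k[l]$ and*
$$c_q:=\sum_{k=1}^{q-1}\zeta^{2(k-1)}[k][q-k]=\frac{[q+1][q][q-1]}{[2][3]}\ge\frac{[q]^2[q-1]}6 .$$

*Proof.* The first identity is immediate. Since $\sum_{k\ge1}[k]x^{k-1}=(1-x)^{-1}(1-\zeta x)^{-1}$, we have $\sum_{q\ge2}c_qx^{q-2}=\prod_{i=0}^3(1-\zeta^ix)^{-1}$. The coefficients of this product are the stated Gaussian binomial coefficients. ∎

## 3. System theoretical preliminaries

### 3.1. Sylvester and Lyapunov equations

We call $\mathcal S$ *mean-square stable* if $A$ is stable and the map
$$X\mapsto\int_0^\infty e^{At}\sum_kN_kXN_k^Te^{A^Tt}\,dt$$
has spectral radius less than one. The standing assumptions of [1, 2] imply this property. **We assume it for all full and reduced systems**, and all minimizations are over such models.

We need the solutions $\widehat P,X,\Psi,\Pi$ of

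$$\begin{aligned}
\widehat A\widehat P+\widehat P\widehat A^T+\textstyle\sum_k\widehat N_k\widehat P\widehat N_k^T+\widehat B\widehat B^T&=0,\\
AX+X\widehat A^T+\textstyle\sum_kN_kX\widehat N_k^T+B\widehat B^T&=0,\\
\widehat A^T\Psi+\Psi\widehat A+\textstyle\sum_k\widehat N_k^T\Psi\widehat N_k+2\sum_j\widehat M_j\widehat P\widehat M_j+\widehat C^T\widehat C&=0,\\
A^T\Pi+\Pi\widehat A+\textstyle\sum_kN_k^T\Pi\widehat N_k+2\sum_jM_jX\widehat M_j+C^T\widehat C&=0 .
\end{aligned}\tag{3}$$

By the Cauchy–Schwarz inequality, the fixed-point maps of the mixed equations also have spectral radius less than one. Hence all four solutions are unique and are given by their Neumann series.

### 3.2. $\mathcal H_2$ optimal reduction for BQO systems

Let $\mathcal E=L^2(0,\infty;\mathbb R^m)$ and $\mathcal F=\bigoplus_{i\ge1}\mathcal E^{\otimes i}$. We denote the projector onto degree $i$ by $E_i$, both on $\mathcal F$ and on spaces $\mathcal Y\otimes\mathcal F$. The symbols $E_{\le K}$ and $E_{>K}$ have the obvious meaning. For a series $v\in\mathcal Y\otimes\mathcal F$, we write $v_i=E_iv$ and $v_{>K}=E_{>K}v$.

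The reachability operator $\mathcal R:\mathcal F\to\mathbb R^n$ is defined, for $u\in\mathcal E$ and $u'\in\mathcal F$, by

$$\mathcal Ru=\int_0^\infty e^{At}Bu(t)\,dt,\qquad \mathcal R(u\otimes u')=\sum_k\int_0^\infty u_k(t)e^{At}\,dt\;N_k\mathcal Ru'. \tag{4}$$

The norms $\|\mathcal RE_i\|_F$ decay geometrically. With the analogous operator $\widehat{\mathcal R}$, we have $\widehat P=\widehat{\mathcal R}\widehat{\mathcal R}^*$ and $X=\mathcal R\widehat{\mathcal R}^*$.

The Volterra kernels of [1, 2] are the blocks of $C\mathcal R$ and of the self-adjoint operators $H_j=\mathcal R^*M_j\mathcal R$. The $\mathcal H_2$ norm is
$$\|\mathcal S\|^2=\|C\mathcal R\|_F^2+\sum_j\|H_j\|_F^2 .$$
The polynomial system $\mathcal S^K$ of [1, Definition 4.1] has the kernels $C\mathcal RE_{\le K}$ and $E_{\le K}H_jE_{\le K}$. Differences and equalities of systems refer to their kernels. We set $\tau_0(\mathcal S)=\|\mathcal S\|$.

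**Theorem 3.1** ([2, Theorem 5.1]; see also [1, Theorem 3.2]). *A local minimizer $\widehat{\mathcal S}$ of $\|\mathcal S-\widehat{\mathcal S}\|$ satisfies $\Psi\widehat P=\Pi^TX$, $\Psi\widehat B=\Pi^TB$, $\widehat C\widehat P=CX$, and, for all $k$ and $j$,*

$$\Psi\widehat N_k\widehat P=\Pi^TN_kX,\qquad \widehat P\widehat M_j\widehat P=X^TM_jX. \tag{5}$$

These five conditions say that the gradient of the squared error vanishes. We call $\widehat{\mathcal S}$ *stationary* if they hold. Theorems 4.3 and 4.4 use only (5).

## 4. Truncation bounds for stationary reduced models

### 4.1. Hankel operators

For $v\in\mathcal Y\otimes\mathcal F$, define the Hankel operator $\Gamma_v:\mathcal F\to\mathcal Y\otimes\mathcal F$ by $(\Gamma_vu)(u')=v(u'\otimes u)$. Its block $E_k\Gamma_vE_l$ is the tensor $v_{k+l}$ with the last $l$ factors read as input. Hence

$$\|E_i\Gamma_v\|_F=\|\Gamma_vE_i\|_F=\|v_{>i}\|. \tag{6}$$

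All series below decay geometrically, so their Hankel operators are Hilbert–Schmidt.

We absorb the quadratic outputs into a linear output with values in $\mathcal Y=\mathbb R^p\oplus\mathcal F^p$. Set
$$\mathsf Cx=(Cx,\sqrt2\,\mathcal R^*M_1x,\dots,\sqrt2\,\mathcal R^*M_px),$$
define $\widehat{\mathsf C}$ likewise, and let
$$f=\mathsf C\mathcal R,\qquad g=\widehat{\mathsf C}\widehat{\mathcal R},\qquad w=f-g .$$
For self-adjoint $H$, the quantity $\|H-E_{\le j}HE_{\le j}\|_F^2$ lies between $\|HE_{>j}\|_F^2$ and $2\|HE_{>j}\|_F^2$. Therefore

$$\|f_{>j}\|\le\sqrt2\,\tau_j(\mathcal S),\qquad \|w\|\le\sqrt2\,\|\mathcal S_e\|,\qquad \tau_j(\mathcal S_e)\le\|w_{>j}\|. \tag{7}$$

Let $\mathcal O:\mathbb R^{n\times m}\to\mathcal Y\otimes\mathcal F$ map a matrix $B'$ to the series $\mathsf C\mathcal R$ formed with $B'$ in place of $B$. Define $\widehat{\mathcal O}$ likewise, and put
$$\mathcal L=\operatorname{ran}\widehat{\mathcal O},\qquad \mathcal K=\operatorname{ran}\widehat{\mathcal R}^* .$$
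Finally, let $f^\circ=\mathsf Pf$, where $\mathsf P=\operatorname{diag}(I_p,P_{\mathcal K},\dots,P_{\mathcal K})$ acts on $\mathcal Y$.

**Lemma 4.1.** *We have $\mathcal L^\perp\otimes\mathcal E\subset\mathcal L^\perp$ and $\mathcal E\otimes\mathcal K^\perp\subset\mathcal K^\perp$. If $\widehat{\mathcal S}$ is stationary, then*
$$\Gamma_g=P_{\mathcal L}\Gamma_fP_{\mathcal K}=P_{\mathcal L}\Gamma_{f^\circ}P_{\mathcal K}\qquad\text{and}\qquad\|f^\circ-g\|\le\|\mathcal S_e\|.$$

*Proof.* Since $\mathcal K^\perp=\ker\widehat{\mathcal R}$, the second inclusion follows from (4). For the first, let $v\in\mathcal L^\perp$ and $u\in\mathcal E$. With $x=\int_0^\infty e^{\widehat At}B'u(t)\,dt$, we get
$$\langle v\otimes u,\widehat{\mathcal O}B'\rangle=\langle v,\widehat{\mathcal O}[\widehat N_1x,\dots,\widehat N_mx]\rangle=0 .$$

Next, (4) gives $\Gamma_fu=\mathcal O[N_1\mathcal Ru,\dots,N_m\mathcal Ru]$, and similarly for $g$. In particular, $\Gamma_g=P_{\mathcal L}\Gamma_gP_{\mathcal K}$.

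The constant terms in the last two equations of (3) are $\widehat{\mathsf C}^*\widehat{\mathsf C}$ and $\mathsf C^*\widehat{\mathsf C}$. Summing the Neumann series yields
$$\langle\widehat{\mathcal O}B'',\widehat{\mathcal O}B'\rangle=\operatorname{tr}(B''^T\Psi B'),\qquad \langle\mathcal OB'',\widehat{\mathcal O}B'\rangle=\operatorname{tr}(B''^T\Pi B').$$
Thus, for $x\in\mathbb R^r$,
$$\langle(\Gamma_f-\Gamma_g)\widehat{\mathcal R}^*x,\widehat{\mathcal O}B'\rangle=\sum_k(B'\mathbf e_k)^T(\Pi^TN_kX-\Psi\widehat N_k\widehat P)x=0$$
by (5). This proves $\Gamma_g=P_{\mathcal L}\Gamma_fP_{\mathcal K}$. Since $\mathsf P\widehat{\mathsf C}=\widehat{\mathsf C}$, we also have $P_{\mathcal L}\Gamma_{f^\circ}=P_{\mathcal L}\Gamma_f$.

Let $G_j=H_j-\widehat H_j$. The second condition in (5) reads $\widehat{\mathcal R}G_j\widehat{\mathcal R}^*=0$, so $P_{\mathcal K}G_jP_{\mathcal K}=0$. As $G_j$ is self-adjoint, $2\|P_{\mathcal K}G_j\|_F^2\le\|G_j\|_F^2$. The quadratic components of $f^\circ-g$ are $\sqrt2P_{\mathcal K}G_j$, which gives the last claim. ∎

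For $i\ge0$, let $Q_i$ be the projector onto $\mathcal L^\perp\otimes\mathcal E^{\otimes i}$ and $Q_i'$ the projector onto $\mathcal E^{\otimes i}\otimes\mathcal K^\perp$. Both sequences decrease by Lemma 4.1, and $Q_i$, $Q'_i$ vanish on degrees at most $i$. Hence
$$\Delta_i=Q_{i-1}-Q_i,\qquad\Delta_i'=Q'_{i-1}-Q'_i\qquad(i\ge1)$$
are two families of mutually orthogonal projectors, with sums $Q_0=I-P_{\mathcal L}$ and $Q_0'=I-P_{\mathcal K}$. The next lemma shows that they act on Hankel operators much as the $E_i$ do in (6).

**Lemma 4.2.** *For every series $v$ and every $i\ge1$,*

$$\|\Delta_i\Gamma_v\|_F=\|Q_0\Gamma_vE_i\|_F=\|Q_iv\|,\qquad \|\Gamma_v\Delta_i'\|_F=\|E_i\Gamma_vQ_0'\|_F=\|vQ_i'\|. \tag{8}$$

*Both numbers are at most $\|v_{>i}\|$, and both vanish for $v=g$. Moreover, let $0=y_0\le y_1\le\cdots$, $T\in\{E_i,\Delta_i\}$, and $T'\in\{E_i,\Delta_i'\}$. Then*

$$\max\Big\{\sum_ly_l\|T\Gamma_vE_l\|_F^2,\ \sum_ky_k\|E_k\Gamma_vT'\|_F^2\Big\}\le\sum_qy_{q-1}\|v_q\|^2 . \tag{9}$$

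*Proof.* The block column $\Gamma_vE_l$ is the tensor $v_{>l}\in(\mathcal Y\otimes\mathcal F)\otimes\mathcal E^{\otimes l}$, on which $Q_i\otimes I$ acts as $Q_{i+l}$. Thus $\|Q_i\Gamma_vE_l\|_F=\|Q_{i+l}v\|$ for $i\ge0$ and $l\ge1$. Consequently,
$$\|\Delta_i\Gamma_v\|_F^2=\sum_{l\ge1}\big(\|Q_{i+l-1}v\|^2-\|Q_{i+l}v\|^2\big)=\|Q_iv\|^2 .$$
The same argument with block rows proves the second half of (8). The bound by $\|v_{>i}\|$ holds because $Q_i$ and $Q_i'$ vanish on degrees at most $i$. The claim for $g$ follows from $Q_0\Gamma_g=0$ and $\Gamma_gQ_0'=0$.

For (9), note that $\Gamma_vE_{\ge j}=\Gamma_{v_{>j}}E_{\ge j}$. By (6) and (8), $\|T\Gamma_vE_{\ge j}\|_F^2\le\|v_{>j}\|^2$. Multiply by $y_j-y_{j-1}$ and sum over $j\ge1$. Rows are treated in the same way. ∎

We write

$$\mathcal T(v):=\Gamma_v-P_{\mathcal L}\Gamma_vP_{\mathcal K}=\Gamma_vQ_0'+Q_0\Gamma_vP_{\mathcal K}=\Gamma_vQ_0'+Q_0\Gamma_v-Q_0\Gamma_vQ_0' . \tag{10}$$

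The two terms of the middle expression are orthogonal. For a stationary model, Lemma 4.1 says that $\Gamma_w=\mathcal T(f)$ and $\Gamma_{f^\circ-g}=\mathcal T(f^\circ)$.

### 4.2. When the truncated error controls the true error

**Theorem 4.3.** *Let $\widehat{\mathcal S}$ be stationary for $\mathcal S$, let $d\ge1$, and let $K\ge2d-1$. Then*
$$\|\mathcal S-\widehat{\mathcal S}\|^2\le\frac{K-d+1}{K-2d+2}\,\|\mathcal S^K-\widehat{\mathcal S}^K\|^2+\frac6{K-2d+2}\sum_{i\ge d}\tau_i(\mathcal S)^2 .$$
*In particular, $\|\mathcal S-\widehat{\mathcal S}\|\le\sqrt d\,\|\mathcal S^K-\widehat{\mathcal S}^K\|$ if $\mathcal S=\mathcal S^d$.*

*Proof.* Put $\sigma_i=\|(f^\circ-g)_{>i}\|$ and $\Sigma=\sum_{i\ge d}\tau_i(\mathcal S)^2$. By Lemma 4.2 and (7), each of $\|Q_if^\circ\|$ and $\|f^\circ Q_i'\|$ is at most $\min\{\sigma_i,\sqrt2\,\tau_i(\mathcal S)\}$. Using (6), (10), and (8), we obtain
$$\sum_{i\ge1}\sigma_i^2=\|\mathcal T(f^\circ)\|_F^2\le\sum_{i\ge1}\big(\|f^\circ Q_i'\|^2+\|Q_if^\circ\|^2\big)\le2\sum_{i=1}^{d-1}\sigma_i^2+4\Sigma .$$
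The $\sigma_i$ are nonincreasing, and they are at most $\|\mathcal S_e\|$ by Lemma 4.1. Hence
$$(K-d+1)\sigma_K^2\le\sum_{i\ge d}\sigma_i^2\le(d-1)\|\mathcal S_e\|^2+4\Sigma .$$

The splitting $w=(f^\circ-g)+(I-\mathsf P)f$ is orthogonal in each degree. So (7) gives $\tau_K(\mathcal S_e)^2\le\sigma_K^2+2\tau_K(\mathcal S)^2$. Since $(K-d+1)\tau_K(\mathcal S)^2\le\Sigma$, we arrive at
$$(K-d+1)\,\tau_K(\mathcal S_e)^2\le(d-1)\|\mathcal S_e\|^2+6\Sigma .$$
Insert $\tau_K(\mathcal S_e)^2=\|\mathcal S_e\|^2-\|\mathcal S^K-\widehat{\mathcal S}^K\|^2$ and rearrange. ∎

### 4.3. The rate of convergence

For $\mathcal S=\mathcal S^d$, the preceding proof gives $\tau_K(\mathcal S_e)=O(K^{-1/2})$. To reach the sharp rate, we use the projectors $\Delta_i$ and $\Delta_j'$ on both sides of the Hankel operator at once.

**Theorem 4.4.** *Let $\widehat{\mathcal S}$ be stationary for $\mathcal S$. Then, for every $K\ge1$,*
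$$\tau_K(\mathcal S_e)\le1000\,\Big(\frac1K\sum_{j=1}^K\min\{\tau_j(\mathcal S),\|\mathcal S_e\|\}^{2/3}\Big)^{3/2}.$$

*Proof.* Set
$$t_j=\min\{\|f_{>j}\|,\|w\|\},\qquad\omega_j=t_j^{2/3},\qquad\Omega=\sum_{j=1}^K\omega_j .$$
By (7), it suffices to show that $\|w_{>K}\|\le700(\Omega/K)^{3/2}$, since $700\sqrt2<1000$. If $\|f_{>K}\|\ge\|w\|$, then $(\Omega/K)^{3/2}=\|w\|$ and we are done. So assume $\|f_{>K}\|<\|w\|$, and split $f=\varphi+\psi$ with $\psi=f_{>K}$. Then $\|\psi\|=t_K$.

*Step 1: a weighted Hankel operator.* Choose $\zeta=1-1/(2K)$, and define the bounded operators
$$D_a=\sum_k\zeta^{2(k-1)}[k]E_k,\qquad D_b=\sum_l[l]E_l .$$
Let $Z=D_a^{1/2}\Gamma_wD_b^{1/2}$ and $z=\|Z\|_F$. Bernoulli's inequality gives $[K]\ge3K/4$. By Proposition 2.2,

$$z^2=\sum_qc_q\|w_q\|^2\ge\frac{[K]^3}6\|w_{>K}\|^2\ge\frac{9K^3}{128}\|w_{>K}\|^2 . \tag{11}$$

We claim that, for $T\in\{E_i,\Delta_i\}$ and $T'\in\{E_i,\Delta'_i\}$,

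$$\|TD_a\Gamma_wD_b^{1/2}\|_F^2\le24z^2,\qquad\|D_a^{1/2}\Gamma_wD_bT'\|_F^2\le24z^2 . \tag{12}$$

Write $q=k+l$. The $(k,l)$ block of $D_a\Gamma_wD_b^{1/2}$ is $w_q$ multiplied by
$$\zeta^{2(k-1)}[k][l]^{1/2}=\big(\zeta^{2(q-1)}[q]\big)\big(\zeta^{-4l}[l]\big)^{1/2}-\zeta^{3q-2}\big(\zeta^{-6l}[l]^3\big)^{1/2}.$$
Each of the two terms has the form $x_qy_l^{1/2}$ with nondecreasing $y_l$. The products $x_q^2y_{q-1}$ equal $[q]^2[q-1]$ and $\zeta^2[q-1]^3$, and both are at most $6c_q$. By (9) with $v_q=x_qw_q$, each term contributes at most $\sqrt6\,z$ to the norm. This proves the first bound in (12).

For the second bound, we may replace $D_a$ by $D_b\ge D_a$. The multiplier is then
$$[k]^{1/2}[l]=[q][k]^{1/2}-\zeta^q\big(\zeta^{-2k}[k]^3\big)^{1/2},$$
and the row version of (9) applies with the same two products.

*Step 2: the contribution of $\psi$.* Let $Z_0=D_a^{1/2}\mathcal T(\varphi)D_b^{1/2}$, and put
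$$\eta=\|Z-Z_0\|_F=\|D_a^{1/2}\mathcal T(\psi)D_b^{1/2}\|_F .$$
Since $E_{\le k}Q_k=0$, we have $E_{\le k}Q_0=E_{\le k}\sum_{i\le k}\Delta_i$. Hence (6), (8), and (10) give $\|E_{\le k}\mathcal T(\psi)\|_F^2\le2k\,t_K^2$.

Moreover, $D_b\le2KI$ and $D_a\le\sum_ka_kE_k$ with $a_k=2K\zeta^{2(k-1)}$. The sequence $a_k$ decreases and has sum at most $4K^2$. Summation by parts yields $\eta^2\le2K\cdot4K^2\cdot2t_K^2$. As $K\omega_K\le\Omega$, we obtain

$$\eta\le4\,\Omega^{3/2}. \tag{13}$$

*Step 3: a factorization of $Z_0$.* For $j\le K$, we have $\|Q_j\varphi\|\le\|f_{>j}\|$. Since $Q_jf=Q_jw$, we also have $\|Q_j\varphi\|\le\|w\|+\|\psi\|\le2\|w\|$. Thus $\|Q_j\varphi\|\le2t_j$, and likewise $\|\varphi Q_j'\|\le2t_j$. Both norms vanish for $j>K$.

In this step, sums run over the indices $i,j\le K$ with $t_i,t_j>0$. By (8) and (10),
$$\mathcal T(\varphi)=\sum_{i,j}E_i\Gamma_\varphi\Delta_j'+\sum_{i,j}\Delta_i\Gamma_\varphi E_j-\sum_{i,j}\Delta_i\Gamma_\varphi\Delta_j' .$$
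Each double sum is an array of mutually orthogonal blocks. By (8), its $i$th row has Frobenius norm at most $2t_i$, and its $j$th column has Frobenius norm at most $2t_j$.

Let $F_1,F_2,F_3$ be the three double sums with each $(i,j)$ term divided by $(\omega_i\omega_j)^{1/2}$. From $(\omega_i\omega_j)^{-1}\le\frac12(\omega_i^{-2}+\omega_j^{-2})$, we get
$$\|F_s\|_F^2\le\sum_i4t_i^2\omega_i^{-2}=4\Omega,\qquad s=1,2,3 .$$
Put $W=\sum\omega_i^{1/2}E_i$, $W_L=\sum\omega_i^{1/2}\Delta_i$, and $W_R=\sum\omega_i^{1/2}\Delta_i'$. Then $Z_0=UFV$ with
$$U=D_a^{1/2}\begin{bmatrix}W&W_L\end{bmatrix},\qquad F=\begin{bmatrix}0&F_1\\F_2&-F_3\end{bmatrix},\qquad V=\begin{bmatrix}W\\W_R\end{bmatrix}D_b^{1/2}.$$
Here $\|F\|_F^2\le12\Omega$. By (12), both $\|U^*Z\|_F^2$ and $\|ZV^*\|_F^2$ are at most $48\,\Omega z^2$.

*Step 4: conclusion.* Suppose that $z>\eta$. Then $\langle Z,Z_0\rangle\ge z(z-\eta)$ and $\|Z_0\|_F\le z+\eta$. Proposition 2.1 gives
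$$(z-\eta)^2\le48\sqrt{12}\;\Omega^{3/2}(z+\eta)\le167\,\Omega^{3/2}(z+\eta).$$
Since $(z-\eta)^2\ge(z+\eta)(z-3\eta)$, it follows from (13) that
$$z\le167\,\Omega^{3/2}+3\eta\le179\,\Omega^{3/2}.$$
This also holds if $z\le\eta$. Finally, (11) yields $\|w_{>K}\|\le\frac{179\sqrt{128}}3(\Omega/K)^{3/2}\le700(\Omega/K)^{3/2}$. ∎

**Corollary 4.5.** *Let $\widehat{\mathcal S}$ be stationary for $\mathcal S$.*

*(a) If $\mathcal S=\mathcal S^d$, then $\tau_K(\mathcal S_e)\le1000\,(d/K)^{3/2}\min\{\|\mathcal S_e\|,\tau_1(\mathcal S)\}$.*

*(b) If $0<\rho<1$ and $\tau_j(\mathcal S)\le\gamma\rho^{j-1}$ for all $j\ge1$, then*
$$\tau_K(\mathcal S_e)\le2000\,\gamma\min\{1,((1-\rho)K)^{-3/2}\}.$$

*Proof.* Evaluate the sum in Theorem 4.4. For (b), use $1-\rho^{2/3}\ge\frac23(1-\rho)$. ∎

**Remark 4.6.** These bounds supply a uniform rate for the consistency of the optimality conditions discussed in [1, Remark 4.5]. Let $\dot{\mathcal S}$ be the derivative of the kernels along a curve of reduced models through a stationary $\widehat{\mathcal S}$. Then $\langle\mathcal S_e,\dot{\mathcal S}\rangle=0$. The derivative of the truncated objective $\|\mathcal S^K-\widehat{\mathcal S}^K\|^2$ therefore equals $2\langle\mathcal S_e-\mathcal S_e^K,\dot{\mathcal S}\rangle$. Its modulus is at most $2\tau_K(\mathcal S_e)\|\dot{\mathcal S}\|$.

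## 5. Sharpness of the bounds: Examples and algorithm

All full systems in our examples are bilinear and satisfy the norm assumptions of [1]. The lower bounds therefore also apply in the setting of [3].

### 5.1. A family of examples

Fix $r\ge1$ and a nonzero real polynomial $\chi(\xi)=\sum_{j=0}^{d-1}\chi_j\xi^j$. Set
$$\|\chi\|^2=\sum_j\chi_j^2,\qquad\ell=\sum_j(j+1)|\chi_j|,\qquad J(\xi)=(1-\xi^2)\chi(\xi)^2 .$$
Let $L$ be the $d\times d$ lower shift matrix. The system $\mathcal S(\chi,r)$ has order $d+r-1$, has $r$ inputs and $r$ outputs, and is given by
$$A=-\tfrac12I,\qquad N_1=\operatorname{diag}(\tfrac12L,0),\qquad B=\operatorname{diag}(\mathbf e_1,I_{r-1}),$$
$$C=\operatorname{diag}\big([\chi_0,2\chi_1,\dots,2^{d-1}\chi_{d-1}],\,2\ell I_{r-1}\big).$$
All other $N_k$ and all $M_j$ are zero.

The functions $\phi_k(t)=e^{-t/2}\mathbf e_k$ are orthonormal in $\mathcal E$. The first output has the kernel series $\sum_j\chi_j\phi_1^{\otimes(j+1)}$, and output $k\ge2$ has the single kernel $2\ell\phi_k$. Thus $\mathcal S=\mathcal S^d$ and $\tau_j(\mathcal S)^2=\sum_{i\ge j}\chi_i^2$ for $j\ge1$.

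For $|\nu|<1$, define the model $\widehat{\mathcal S}(\nu)$ of order $r$ by
$$\widehat A=-\tfrac12I,\quad\widehat N_1=\operatorname{diag}(\nu,0),\quad\widehat B=I_r,\quad\widehat C=\operatorname{diag}\big((1-\nu^2)\chi(\nu),\,2\ell I_{r-1}\big),$$
with all other matrices zero. It reproduces the outputs $k\ge2$. Its first kernel series is the orthogonal projection of that of $\mathcal S$ onto $u_\nu=\sum_{j\ge0}\nu^j\phi_1^{\otimes(j+1)}$. Hence, for $K\ge1$,

$$\|\mathcal S-\widehat{\mathcal S}(\nu)\|^2=\|\chi\|^2-J(\nu),\qquad\tau_K(\widehat{\mathcal S}(\nu))=|\nu|^K\sqrt{J(\nu)} . \tag{14}$$

We call a local minimizer *strict* if all nearby models with the same error have the same kernels.

**Lemma 5.1.** *Let $\mathcal S=\mathcal S(\chi,r)$. If $\nu\in(-1,1)$ is a strict local maximizer of $J$, then $\widehat{\mathcal S}(\nu)$ is a strict local minimizer among BQO models of order $r$. The global minimizers are the models with the kernels of $\widehat{\mathcal S}(\nu)$, where $\nu$ maximizes $J$ on $[-1,1]$.*

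*Proof.* Let $\widehat{\mathcal S}$ be any reduced model. We restrict it to its reachable subspace and choose coordinates with $\widehat P=I$. Put
$$G=(\tfrac12I-\widehat A)^{-1},\qquad T=G\widehat N_1,\qquad[\,b\;\;B_0\,]=G\widehat B .$$
Then $\widehat{\mathcal R}\phi_1^{\otimes(j+1)}=T^jb$, and the columns of $B_0$ are $\widehat{\mathcal R}\phi_2,\dots,\widehat{\mathcal R}\phi_r$. The rows of $\widehat C\widehat{\mathcal R}$ lie in $\mathcal K$, and $P_{\mathcal K}=\widehat{\mathcal R}^*\widehat{\mathcal R}$. Therefore

$$\|\mathcal S-\widehat{\mathcal S}\|^2\ge\|\mathcal S\|^2-\|\chi(T)b\|^2-4\ell^2\|B_0\|_F^2 . \tag{15}$$

Equality holds only if $\widehat C\widehat{\mathcal R}=C\mathcal RP_{\mathcal K}$ and the quadratic kernels vanish. The first equation of (3) gives

$$TT^T+bb^T+B_0B_0^T\le G(-\widehat A-\widehat A^T)G^T=I-(I-G)(I-G)^T\le I . \tag{16}$$

So far, the reduced order was arbitrary. Now let it be $r$, and pad $T,b,B_0$ with zeros to dimension $r$ if necessary.

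Since $B_0$ has $r-1$ columns, an orthogonal change of coordinates makes its first row zero. Let $\theta^2=r-1-\|B_0\|_F^2$, and let $(\xi,v^T,\beta)$ be the first row of $[\,T\;\;b\,]$. By (16), we have $\xi^2+\|v\|^2+\beta^2\le1$, and the other rows of $[\,T\;\;b\,]$ together have Frobenius norm at most $\theta$.

Write $T^jb=(\alpha_j,y_j)$ with scalar $\alpha_j$. Since $\|T^jb\|\le1$, we have $\|y_j\|\le\theta$. The recursion $\alpha_{j+1}=\xi\alpha_j+v^Ty_j$ gives $|\alpha_j-\xi^j\beta|\le j\theta\|v\|$. By the Cauchy–Schwarz inequality,
$$\|\chi(T)b\|^2\le\big(|\chi(\xi)\beta|+\ell\theta\|v\|\big)^2+\ell^2\theta^2\le J(\xi)+2\ell^2\theta^2 .$$
With (15), this yields

$$\|\mathcal S-\widehat{\mathcal S}\|^2\ge\|\chi\|^2-J(\xi)+2\ell^2\theta^2 . \tag{17}$$

Suppose that the squared error equals $\|\chi\|^2-J(\xi)$ with $J(\xi)>0$. Then $\theta=0$, hence $T^jb=\xi^j\beta\mathbf e_1$, and equality in (15) forces $\beta^2=1-\xi^2$. So $\widehat{\mathcal R}$ preserves the norms of $u_\xi,\phi_2,\dots,\phi_r$, and these vectors span $\mathcal K$. The equality case of (15) shows that $\widehat{\mathcal S}$ has the kernels of $\widehat{\mathcal S}(\xi)$.

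Together with (14) and (17), this proves the global statement. For models near $\widehat{\mathcal S}(\nu)$, the Gramian $\widehat P$ is invertible and $B_0$ has full column rank. The coordinate changes can then be chosen continuously, so $\xi$ is near $\nu$. The local statement follows. ∎

### 5.2. Local minimizers

The next theorem shows that both parts of Corollary 4.5 are sharp up to absolute constants.

**Theorem 5.2.** *Let $r\ge1$ and $K\ge2$.*

*(a) For each $d$ with $2\le d\le K$, there are a system $\mathcal S=\mathcal S^d$ and a strict local minimizer $\widehat{\mathcal S}$ of order $r$ such that*
$$\tau_K(\mathcal S_e)=\tau_K(\widehat{\mathcal S})\ge\tfrac1{25}(d/K)^{3/2}\max\{\|\mathcal S_e\|,\tau_1(\mathcal S)\}>0 .$$

*(b) For each $\rho\in(0,1)$ and $\gamma>0$, there are a system with $\tau_j(\mathcal S)\le\gamma\rho^{j-1}$ for all $j\ge1$ and a strict local minimizer $\widehat{\mathcal S}$ of order $r$ such that*
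$$\tau_K(\mathcal S_e)=\tau_K(\widehat{\mathcal S})\ge\tfrac\gamma{68}\min\{1,((1-\rho)K)^{-3/2}\}.$$

*Proof.* (a) Let $s=\lfloor d/2\rfloor\ge d/3$ and $\nu=\sqrt{K/(K+1)}$. Put
$$a(\xi)=\sum_{j=0}^{s-1}\xi^j,\qquad\mu=\frac{\nu a'(\nu)}{a(\nu)}\in[0,s-1].$$
Define $\kappa$ by $\nu^s-\kappa=s\nu^s/(K-\mu)$. Since $K-\mu>s$, we have $0<\kappa<1$. Take $\chi(\xi)=(\xi^s-\kappa)a(\xi)$ and $\mathcal S=\mathcal S(\chi,r)$.

In the variable $x=\log\xi$, near $\log\nu$,
$$\tfrac12\log J=\log(e^{sx}-\kappa)+\log a(e^x)+\tfrac12\log(1-e^{2x}).$$
At $\xi=\nu$, the first derivative is $(K-\mu)+\mu-K=0$. The first term is concave. The second derivative of the second term is the variance of a distribution on $\{0,\dots,s-1\}$, so it is at most $s^2$. That of the third term is $-2K(K+1)$. Hence $\nu$ is a strict local maximizer of $J$, and Lemma 5.1 applies.

We have $\chi(\nu)\ge s^2\nu^{2s-1}/K$, $2s-1\le K$, and $\nu^{2K}\ge1/e$. So (14) gives
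$$\tau_K(\widehat{\mathcal S}(\nu))\ge\frac{s^2}{eK\sqrt{K+1}} .$$
Both $\|\mathcal S_e\|$ and $\tau_1(\mathcal S)$ are at most $\|\chi\|\le\sqrt{2s}$. With $K+1\le3K/2$ and $s\ge d/3$, the ratio is at least $(d/K)^{3/2}/(9e)$. Finally, $9e<25$.

(b) Let $D=\lfloor1/(1-\rho)\rfloor$. Use (a) with $d=\min\{K,D+1\}$, and scale the outputs so that $\tau_1(\mathcal S)=\gamma/e$. For $1\le j\le d-1$, we have $\rho^{j-1}\ge\rho^{D-1}\ge1/e$. Thus the decay assumption holds. The bound follows from $d\ge\min\{K,1/(1-\rho)\}$ and $25e<68$. ∎

For fixed $\rho$ and $\gamma$, guaranteeing $\tau_K(\mathcal S_e)\le\epsilon$ at all local minimizers therefore takes $K$ of order $\epsilon^{-2/3}$. For the full system alone, $K$ of order $\log(1/\epsilon)$ suffices. In these examples, scaling the first row of $\widehat C$ also attains the bound of Remark 4.6 up to the factor $\nu^K\ge e^{-1/2}$.

### 5.3. Global minimizers

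We first show that the threshold $2d-1$ in Theorem 4.3 cannot be lowered.

**Theorem 5.3.** *Let $d\ge2$ and $\mathcal S=\mathcal S(1+\epsilon\xi^{d-1},1)$, so that $\mathcal S=\mathcal S^d$. Global minimizers of order $d-1$ exist. For sufficiently small $\epsilon>0$, each of them has nonzero error and satisfies*
$$\|\mathcal S^K-\widehat{\mathcal S}^K\|\le C_d\,\epsilon^{1/4}\,\|\mathcal S-\widehat{\mathcal S}\|\qquad\text{for all }K\le2d-2,$$
*where $C_d$ depends only on $d$.*

*Proof.* Put $s=d-1$ and $\chi=1+\epsilon\xi^s$. For existence, let $(T,b)$ maximize $\|\chi(T)b\|$ on the compact set $TT^T+bb^T\le I_s$. Then $\sum_jT^jb(T^jb)^T\le I$. So $T$ has spectral radius less than one on the Krylov space of $b$, and we redefine $T$ to be zero on the orthogonal complement of that space.

The model with $\widehat A=-\frac12I$, $\widehat N_1=T$, $\widehat B=b$, and $\widehat C=(\chi(T)b)^T$ is mean-square stable and has $\widehat P\le I$. Its squared error is at most $\|\chi\|^2-\|\chi(T)b\|^2$. By (15) and (16), it is a global minimizer.

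Next, take $\widehat A=-\frac12I_s$ and $\widehat B=\widehat C^T=\mathbf e_1$, and let $\widehat N_1$ be $\epsilon^{1/s}$ times the cyclic shift. This model has the coefficients of $(1-\epsilon\xi^s)^{-1}$ in place of those of $\chi$. Hence every global minimizer satisfies $\|\mathcal S_e\|^2\le\epsilon^4/(1-\epsilon^2)$.

For such a minimizer, let $G=(\frac12I-\widehat A)^{-1}$ and
$$g_j=\widehat C\widehat{\mathcal R}\,\phi_1^{\otimes(j+1)}=\widehat C(G\widehat N_1)^jG\widehat B .$$
Then $|g_j-\chi_j|\le2\epsilon^2$ for all $j$, where $\chi_j=0$ for $j>s$. The matrix $[g_{i+j}]_{i,j=0}^s$ has rank at most $s$. Multiply it on both sides by $\operatorname{diag}(1,\epsilon^{-1/2}I_{s-1},\epsilon^{-1})$.

In the scaled matrix, the $(0,0)$ entry and the antidiagonal entries are $1+O(\epsilon)$. The $(s,s)$ entry is $g_{2s}/\epsilon^2\in[-2,2]$, and all other entries are $O(\epsilon^{1/2})$. Its determinant is thus $\pm(g_{2s}/\epsilon^2-1)+O(\epsilon^{1/2})$. Since the determinant vanishes, $g_{2s}=\epsilon^2(1+O(\epsilon^{1/2}))$.

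This coefficient has degree $2d-1$, where $\mathcal S$ has no kernel. Therefore $\|\mathcal S_e\|\ge|g_{2s}|$, and for $K\le2d-2$,
$$\|\mathcal S^K-\widehat{\mathcal S}^K\|^2\le\frac{\epsilon^4}{1-\epsilon^2}-g_{2s}^2=O(\epsilon^{9/2}). \qquad∎$$

Global optimality also fails to restore a uniform geometric rate.

**Theorem 5.4.** *Fix $\rho\in(0,1)$.*

*(a) For all $K,r\ge1$, there is a system with $\tau_j(\mathcal S)\le\rho^j$ for all $j\ge1$ that has global minimizers of order $r$, all of which satisfy*
$$\tau_K(\widehat{\mathcal S})\ge\exp\big(-(3+4\log(3/\rho))K^{1/3}\big).$$
*For $r=1$, this system also satisfies $\|\mathcal S\|\le1$.*

*(b) There are $c,C>0$, depending only on $\rho$, with the following property. If a BQO system satisfies $\tau_j(\mathcal S)\le\rho^j$ for all $j\ge0$, then every global minimizer of order one satisfies $\tau_K(\widehat{\mathcal S})\le C\exp(-cK^{1/3})$ for all $K\ge1$.*

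*Proof.* (a) Let $s=\lceil K^{1/3}\rceil$ and $\delta=(\rho/3)^{2s}$. Take $\mathcal S=\mathcal S(\chi,r)$ with $\chi=\delta U_s^2$, where $U_s$ is the Chebyshev polynomial of the second kind. By the three-term recurrence, the absolute values of the coefficients of $U_s$ sum to at most $3^s$. Thus $\|\chi\|\le\rho^{2s}$. Since $\chi$ has degree $2s$, the decay assumption holds.

For $0<\vartheta<\pi$,
$$\sqrt{J(\cos\vartheta)}=\delta\,\frac{\sin^2((s+1)\vartheta)}{\sin\vartheta}\le\frac\delta{\sin\vartheta},$$
with equality at $\vartheta_0=\pi/(2s+2)$. So every maximizer $\nu$ of $J$ satisfies $\sqrt{J(\nu)}\ge\delta$ and $|\nu|\ge\cos\vartheta_0\ge e^{-3/s^2}$. Lemma 5.1 and (14) give $\tau_K(\widehat{\mathcal S})\ge\delta e^{-3K/s^2}$. Now use $K^{1/3}\le s\le2K^{1/3}$.

(b) Let $\nu^2=\sum_k\widehat N_k^2/(2|\widehat A|)<1$. We may assume that $\nu>0$ and $\widehat{\mathcal S}\ne0$. Then $\widehat{\mathcal R}^*$ is a multiple of $u(\nu)$, where $u(\xi)=\sum_{i\ge1}\xi^{i-1}u_i$ with unit vectors $u_i\in\mathcal E^{\otimes i}$.

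For $|\xi|<1$, multiply all $\widehat N_k$ by $\xi/\nu$ and choose the best output matrices. The squared error becomes $\|\mathcal S\|^2-I(\xi)$, where
$$I(\xi)=(1-\xi^2)\|C\mathcal Ru(\xi)\|^2+(1-\xi^2)^2\sum_j\langle u(\xi),H_ju(\xi)\rangle^2 .$$
By global optimality, $0\le I\le I_*:=I(\nu)=\|\widehat{\mathcal S}\|^2\le1$ on $(-1,1)$.

The decay assumption gives $\|C\mathcal Ru_i\|\le\rho^{i-1}$ and $\big(\sum_j\langle u_i,H_ju_l\rangle^2\big)^{1/2}\le\rho^{(i+l-2)/2}$. Hence the $k$th Taylor coefficient of $I$ is $O(\rho^{k/4})$, with a constant depending only on $\rho$. In particular, $I$ extends analytically past $[-1,1]$, and $I(1)=0$.

Put $\lambda=\log(1/I_*)$. We can choose a degree $1\le s\le C_1(1+\lambda)$, with $C_1=C_1(\rho)$, such that the Taylor remainder and its derivative are at most $I_*$ on $[-1,1]$. Markov's inequality [15] states that $\max|P'|\le s^2\max|P|$ on $[-1,1]$ for polynomials $P$ of degree at most $s$. It yields $|I'|\le3s^2I_*$, and hence $1-\nu\ge1/(3s^2)$. Finally,
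$$\tau_K(\widehat{\mathcal S})^2\le2\nu^{2K}I_*\le2\exp\Big(-\lambda-\frac{2K}{3C_1^2(1+\lambda)^2}\Big).$$
Distinguishing $1+\lambda\ge K^{1/3}$ from $1+\lambda<K^{1/3}$ proves the claim. ∎

### 5.4. The truncated two-sided iteration

Models with slowly convergent Volterra series can also attract the algorithm `T-BQO_TSIA` [1, Algorithm 1]. In each step, this algorithm approximates $X$ and $\Pi$ in (3) by $K$ fixed-point steps. It then performs a Petrov–Galerkin projection with their ranges.

**Proposition 5.5.** *For every $K\ge3$, there are a system $\mathcal S=\mathcal S^3$ of order three with $\tau_1(\mathcal S)\le\sqrt5$ and a model $\widehat{\mathcal S}$ of order one with*
$$\tau_K(\widehat{\mathcal S})\ge e^{-1/2}(K+1)^{-5/2},$$
*such that `T-BQO_TSIA` with truncation index $K$ converges locally to $\widehat{\mathcal S}$, up to state scaling.*

*Proof.* Let $\nu=\sqrt{K/(K+1)}$ and $\delta=(1-\nu^2)/\nu$. Take $\mathcal S=\mathcal S(\chi,1)$ with
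$$\chi(\xi)=\delta^2+\delta(\xi-\nu)+(\xi-\nu)^2 .$$
Then $\tau_1(\mathcal S)^2=(\delta-2\nu)^2+1\le5$, and (14) gives the stated bound for $\widehat{\mathcal S}(\nu)$.

For the current iterate, put $\xi=\widehat N_1/(\frac12-\widehat A)$. Since $N_1^3=0$, the $K$ fixed-point steps are exact. They return multiples of $(I-\xi N_1)^{-1}B$ and $(I-\xi N_1^T)^{-1}C^T$. As $\chi(\xi)=C(I-\xi N_1)^{-1}B$, the next iterate has $\widehat A=-\frac12$, $\widehat M_1=0$, and
$$\widehat N_1=\frac{\chi'(\xi)}{\chi(\xi)+\xi\chi'(\xi)},\qquad\widehat C\widehat B=\frac{\chi(\xi)^2}{\chi(\xi)+\xi\chi'(\xi)} .$$
At $\xi=\nu$, the denominator is $\delta/\nu$, and we recover $\widehat{\mathcal S}(\nu)$. The derivative of the map $\xi\mapsto\widehat N_1$ has the numerator $\chi\chi''-2\chi'^2$, which vanishes at $\nu$. So the iteration converges locally, at least quadratically. ∎

## 6. Conclusion

We determined the worst-case effect of Volterra truncation on stationary reduced BQO models. For a full system whose series ends at order $d\ge2$, the truncated error controls the true error exactly from the index $2d-1$ on. For finite or geometrically convergent series, the missed part of the error is of order $K^{-3/2}$, independently of all dimensions. Strict local minimizers show that no faster uniform rate holds.

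Our upper bounds concern the untruncated optimality conditions. They make no claim about minimizers of the truncated error, and we did not optimize their constants. For global minimizers of order $r\ge2$, the worst-case rate under geometric decay lies between $\exp(-cK^{1/3})$ and $K^{-3/2}$, and its exact value remains open.
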